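# What Two-Way Nearest-Neighbor Alignment Learns: Condensation, the Consistent Weight, and an Exact Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to align two domains is to pair every sample with its nearest neighbor in the other domain and pull the pairs together. Pairs are formed in both directions in order to remove the bias of a single direction, and their total cost is the Chamfer loss. We determine what this loss learns. Suppose the source has a nonconstant density on a $d$-dimensional set, pairs cost their distance to the power $r$, and the target-to-source direction has weight $w$. As the batch size grows, the optimal target distribution converges to the source if and only if $w=r/d$. Above an explicit critical weight, a positive fraction of the target condenses on the modes of the source. For Gaussian mixtures with at most $d/2$ components, squared distances and equal weights, we prove collapse at every batch size: of the order $d$ units of noise variance orthogonal to the centers, the optimum keeps only $O(1)$. Finally, we identify the unique replacement of the second direction that makes alignment exact for every batch size $n\ge2$ and every dimension.

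## 1 Introduction

Unsupervised domain adaptation often relies on source–target pairs found by nearest-neighbor search. Xu et al. (2021), who introduced the cross-domain transformer CDTrans, observed that a search in one direction reaches only 6.6% or 8.0% of the other domain on VisDA-2017. They therefore search in both directions, so that every sample belongs to some pair. In their ablation this restores full coverage, yet accuracy moves only from 76.6% and 76.9% to 77.1%. It reaches 88.4% after the pairs are filtered.

This raises a basic question. Do two-way pairs remove the bias, in the sense that making them as short as possible aligns the two distributions? The question also matters outside domain adaptation, because the total cost of two-way pairs is the Chamfer loss, a standard objective for learning point clouds.

The answer is no, except for one choice of parameters. One direction spreads the learned distribution out, and the other draws it toward dense regions. Their strengths are in the ratio $r:d$, so in high dimension the second overwhelms the first. The paper makes three contributions.

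- **The exact large-batch limit (Theorem 1).** We find the limit of the minimizers over all probability distributions. Only the weight $w=r/d$ is consistent, and above a critical weight the limit acquires a singular part. With equal weights, the only consistent pair cost is the $d$-th power of distance. For a standard Gaussian source in dimension 100, the usual squared loss puts more than 96% of the mass at one point.
- **Collapse at every batch size (Theorem 2).** In the Gaussian mixture model used in the supplement of Xu et al., with at most $d/2$ components, the optimum is at total variation distance $1-O(1/d)$ from the source. The bound is uniform in the batch size and needs no separation between categories.
- **An exact correction (Theorem 3).** There is essentially one way to replace the second direction so that the source is always the minimizer. It uses reverse nearest neighbors, works for every batch size $n\geq2$, and requires no knowledge of the dimension.

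## 2 Related Work

### 2.1 Nearest-Neighbor Losses

Chamfer matching goes back to Barrow et al. (1977), and Fan et al. (2017) popularized the two-way loss for learning. Its tendency to overpopulate dense regions was observed by Achlioptas et al. (2018), and it motivated variants such as that of Wu et al. (2021). The one-way loss underlies implicit maximum likelihood estimation (Li & Malik, 2018). The concentration of nearest neighbors on central points is known as hubness (Radovanović et al., 2010; Salvy et al., 2026). We know of no earlier determination of the population minimizer of the two-way loss.

### 2.2 Nearest-Neighbor Asymptotics

For fixed distributions, limits of nearest-neighbor power sums are classical (Penrose & Yukich, 2011; Póczos & Schneider, 2011), and Lemma 1(b) is of this kind. The optimal density in the one-way case is known from random quantization (Zador, 1982; Graf & Luschgy, 2000; Cohort, 2004). The two-way problem requires more, since its minimizers depend on the batch size and can converge to singular measures. The mechanism that creates the singular part also appears in Bose–Einstein condensation, in Kingman's (1978) selection model, and in Burg entropy maximization (Borwein & Lewis, 1993).

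### 2.3 Proper Losses

Minibatch optimal transport is also biased (Bellemare et al., 2017; Fatras et al., 2020), but its bias vanishes for large batches. The bias studied here persists. Our correction uses the tangent construction of proper scoring rules (Gneiting & Raftery, 2007). For batches of size two it is closely related to the ball divergence of Pan et al. (2018).

## 3 Problem Definition

Let $P$ be the law of the source features in $\mathbb R^N$, held fixed. Let $Q$ be the law of the target features. We allow every probability measure $Q$, which corresponds to an unrestricted target encoder.

Draw independent samples $Y_1,\dots,Y_n\sim P$ and $X_1,\dots,X_n\sim Q$. For $r>0$ and $w\ge0$, the two-way loss is

$$
L_n(Q)=\mathbb E\Big[\frac1n\sum_j\min_i|Y_j-X_i|^r+\frac wn\sum_i\min_j|X_i-Y_j|^r\Big].\tag{1}
$$

The sums run over the two pair sets of Xu et al., with mutual pairs counted in both. The usual Chamfer loss has $w=1$.

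Write $B(x,t)$ for the closed ball. Then $L_n(Q)=A_n(Q)+w\int V_n\,dQ$, where

$$
A_n(Q)=\iint_0^\infty\big(1-Q(B(y,t))\big)^n\,d(t^r)\,dP(y),\qquad
V_n(x)=\int_0^\infty\big(1-P(B(x,t))\big)^n\,d(t^r).\tag{2}
$$

In particular, $L_n$ is convex in $Q$.

Our main example is the mixture

$$
P=\sum_{j=1}^K\pi_j\,\mathcal N(u_j,I_d),\qquad \pi_j>0.\tag{3}
$$

Other noise levels follow by scaling. In this model, $U$ denotes the affine span of the centers, $\Pi$ the orthogonal projection onto $U$, and $m=d-\dim U\ge d-K+1$.

We use the differentiation theorem for Radon measures (Mattila, 1995, Chapter 2). It states that $\mu(B(y,t))/\nu(B(y,t))$ converges $\nu$-almost everywhere, as $t\to0$, to the density of the absolutely continuous part of $\mu$. By martingale convergence, the same holds for nested dyadic cubes. The volume of the unit ball in $\mathbb R^d$ is denoted by $\omega$.

## 4 Analysis

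We first let the batch size grow for a general source. We then prove bounds for (3) that hold at every batch size.

### 4.1 Analysis I: Large Batches

Let $P=p\nu$, where $\nu$ is a Radon measure with support $S$ that plays the role of $d$-dimensional volume. Put $a=r/d$. We assume the following.

- **(A1)** $\limsup_{t\to0}\sup_{x\in\mathbb R^N}\nu(B(x,t))/(\omega t^d)\le1$, and $\nu(B(y,t))/(\omega t^d)\to1$ for $\nu$-almost every $y$.
- **(A2)** The density $p$ is positive and continuous on $S$, and tends to zero at infinity.
- **(A3)** $\int(1+|y|)^r\,p_*(y)^{-a}\,dP(y)<\infty$, where $p_*(y)=\inf_{0<t\le1}P(B(y,t))/t^d$.

These hold for every $r$ when $p$ is a positive continuous density on a convex body or a compact $C^1$ submanifold. They hold for (3) when $r<d$, since $p_*$ is then at least a constant multiple of $p$. Assumption (A3) implies that $P$ has a finite $r$-th moment and that $\int p^{-a}dP<\infty$.

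We treat a general pair cost. Let $c$ be continuous, nondecreasing and not identically zero, with $c(0)=0$ and $c(s)=O(1+s^r)$. Let $\mathcal L_n$ be the loss (1) with $|\cdot|^r$ replaced by $c(n^{1/d}|\cdot|)$, and put

$$
\psi(z)=\int_0^\infty e^{-z\omega s^d}\,dc(s).
$$

For $c(s)=s^r$ we have $\mathcal L_n=n^aL_n$ and $\psi(z)=\kappa z^{-a}$, where $\kappa=\Gamma(1+a)\omega^{-a}$.

Extend $p$ by zero to the compact space $\mathbb R^N\cup\{\infty\}$. For a probability measure $Q$ on this space, write $Q=f\nu+Q_{\rm s}$ with $Q_{\rm s}$ singular, and define

$$
\mathcal L(Q)=\int\psi(f)\,dP+w\int\psi(p)\,dQ.
$$

The second term is omitted when $w=0$.

**Lemma 1.**

(a) If $Q_n\to Q$ weakly on $\mathbb R^N\cup\{\infty\}$, then $\liminf\mathcal L_n(Q_n)\ge\mathcal L(Q)$.

(b) If $Q=f\nu$ and $f/p$ lies between two positive constants, then $\mathcal L_n(Q)\to\mathcal L(Q)$.

*Proof.* We use (2) with $t=sn^{-1/d}$ and with $dc(s)$ in place of $d(t^r)$.

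(a) We begin with the second term. Let $g\ge p$ be positive and continuous on the compact space. Uniform continuity and (A1) give

$$
P(B(x,t))\le(1+o(1))\,g(x)\,\omega t^d
$$

uniformly in $x$ as $t\to0$. Since $g$ lies between two positive constants,

$$
\int_0^\infty\big(1-P(B(x,sn^{-1/d}))\big)^n dc(s)\ge\psi(g(x))-o(1)
$$

uniformly in $x$. The lower limit of the second term is therefore at least $w\int\psi(g)\,dQ$. The extended $p$ is upper semicontinuous, so we may let $g$ decrease to $p$ and apply monotone convergence.

For the first term, translate the dyadic grid so that all cube boundaries are $Q$-null. Fix a cube $E$ with $P(E)>0$. Let $p_E=\sup_Ep$, and let $E^t$ be the closed $t$-neighborhood of $E$. By Fubini's theorem and (A1),

$$
\int_EQ_n(B(y,t))\,dP(y)=\int P(E\cap B(x,t))\,dQ_n(x)\le(1+o(1))\,p_E\,\omega t^d\,Q_n(E^t).
$$

For fixed $s$ we have $\limsup Q_n(E^t)\le Q(E)$. Jensen's inequality now gives

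$$
\liminf_n\int_E\big(1-Q_n(B(y,t))\big)^n dP(y)\ge P(E)\exp\Big(-\frac{p_EQ(E)}{P(E)}\,\omega s^d\Big).
$$

Integrate against $dc(s)$ and sum over the cubes of one generation. By Fatou's lemma, the lower limit of the first term is at least

$$
\sum_EP(E)\,\psi\big(p_EQ(E)/P(E)\big).
$$

As $E$ shrinks to $y$, we have $p_E\to p(y)$ and $Q(E)/P(E)\to f(y)/p(y)$ for $P$-almost every $y$. Another application of Fatou's lemma gives $\int\psi(f)\,dP$.

(b) By differentiation and (A1), the integrand of the first term tends to $e^{-f(y)\omega s^d}$ almost everywhere. It remains to dominate it.

Choose $\beta>0$ with $Q\ge\beta P$, and $t_0\ge1$ with $Q(|x|>t_0/2)\le1/2$. Put $T=2|y|+t_0$. For $t\le T$ we have $Q(B(y,t))\ge\beta p_*(y)(t/T)^d$. The integrand is then at most $\exp(-\beta p_*(y)(s/T)^d)$. The integral of this bound against $dc$ is $O(1+T^rp_*(y)^{-a})$, which is $P$-integrable by (A3).

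For $t>T$ we have $1-Q(B(y,t))\le Q(|x|>t/2)\le1/2$. This range contributes at most $2^{1-n}\,\mathbb E\,c(2n^{1/d}|X_1|)$, which tends to zero.

The second term is handled in the same way, because $Q$ is at most a constant multiple of $P$. ∎

We return to the cost $|\cdot|^r$. Let $M=\max p$, and define

$$
w_c=a\Big(\int\big(1-(p/M)^a\big)^{-\frac1{1+a}}dP\Big)^{1+a}\in(a,\infty],
\qquad
f_\lambda=p\,\Big(\frac a{w-\lambda p^a}\Big)^{\frac1{1+a}}.
$$

**Theorem 1.** Assume (A1)–(A3), and let $Q_n$ satisfy $L_n(Q_n)\le\inf L_n+o(n^{-a})$.

1. If $w\le w_c$, then $Q_n\to f_\lambda\nu$ weakly, where $\lambda\le wM^{-a}$ is the unique value for which $f_\lambda$ integrates to one.
2. If $w>w_c$, then $(Q_n)$ is tight and every limit point equals $f_\lambda\nu+\mu$ with $\lambda=wM^{-a}$. The measure $\mu$ is carried by the $\nu$-null set $\{p=M\}$, and its mass is
$$
1-(w_c/w)^{d/(d+r)}.
$$
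3. If $p$ is not constant on $S$, then $Q_n\to P$ if and only if $w=r/d$.

*Proof.* **The normalization.** Put $\lambda_*=wM^{-a}$. For $\lambda<\lambda_*$, the mass $\int f_\lambda\,d\nu$ is finite. This is clear for $w>0$, and for $w=0$ it follows from $\int p^{-a}dP<\infty$.

The mass is continuous and strictly increasing in $\lambda$. It tends to $0$ as $\lambda\to-\infty$, and to $(w_c/w)^{1/(1+a)}$ as $\lambda\uparrow\lambda_*$. So $\lambda$ can be chosen as stated. If $\lambda=\lambda_*$, then $w_c<\infty$, which forces $\nu\{p=M\}=0$.

**The minimizers of $\mathcal L$.** For every probability measure $Q=f\nu+Q_{\rm s}$,

$$
\frac{\mathcal L(Q)}\kappa-\lambda=\int\big[pf^{-a}+(wp^{-a}-\lambda)f\big]d\nu+\int(wp^{-a}-\lambda)\,dQ_{\rm s}.
$$

Both integrands are nonnegative, and the minimum is finite because $\mathcal L(P)<\infty$. At almost every point, the first integrand has the unique minimizer $f=f_\lambda$.

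The second integral vanishes exactly when $Q_{\rm s}$ is carried by $\{wp^{-a}=\lambda\}$. This set is empty if $\lambda<\lambda_*$, and equals $\{p=M\}$ otherwise. The minimizers of $\mathcal L$ are therefore exactly the measures in parts 1 and 2.

**Convergence.** For large $k$, let $E_k=\{p>M-1/k\}$ and $\varepsilon_k=1-\int\min(f_\lambda,kp)\,d\nu$. Define the probability density

$$
f^{(k)}=\Big(1-\frac1k\Big)\Big[\min(f_\lambda,kp)+\varepsilon_k\frac{p\,\mathbf 1_{E_k}}{P(E_k)}\Big]+\frac pk .
$$

It satisfies the hypothesis of Lemma 1(b). Moreover,

$$
\frac{\mathcal L(f^{(k)}\nu)}{\kappa}\le\Big(1-\frac1k\Big)^{-a}\!\int\big(f_\lambda^{-a}+(kp)^{-a}\big)dP
+w\Big[\int p^{-a}f_\lambda\,d\nu+\frac{\varepsilon_k}{(M-1/k)^a}+\frac1k\int p^{-a}dP\Big].
$$

Since $\varepsilon_k\to1-\int f_\lambda\,d\nu$, the right side tends to $\min\mathcal L/\kappa$. Hence $\limsup_n\inf\mathcal L_n\le\min\mathcal L$.

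By Lemma 1(a), every limit point of $(Q_n)$ on the compact space minimizes $\mathcal L$. No minimizer charges $\infty$, so the sequence is tight. This proves parts 1 and 2.

Finally, $f_\lambda=p$ means that $w-\lambda p^a=a$ on $S$. For nonconstant $p$ this forces $\lambda=0$ and $w=a$. Conversely, if $w=a$, then $\lambda=0$ is the normalizing value. ∎

For nonconstant $p$ and $w<r/d$, we have $\lambda<0$, and the optimum is flatter than the source. At $w=0$ it is Zador's density, proportional to $p^{d/(d+r)}$. For $w>r/d$ it is more concentrated than the source. On surfaces, the equally weighted squared Chamfer loss is exactly the consistent case, whereas the unsquared loss needs $w=1/2$.

One might hope to remove the bias with a bounded, truncated or otherwise robust cost. No such cost works.

**Corollary 1.** Fix $w\ge0$ and a cost $c$ as above. Suppose that for every positive continuous density on $[0,1]^d$, some sequence with $\mathcal L_n(Q_n)\le\inf\mathcal L_n+o(1)$ converges to $P$. Then $w>0$ and $c(s)$ is a positive multiple of $s^{wd}$.

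*Proof.* Lemma 1 gives $\mathcal L(P)\le\mathcal L((1+\varepsilon h)P)$ for bounded $h$ with $\int h\,dP=0$ and small $|\varepsilon|$. Differentiating at $\varepsilon=0$ shows that $z\psi'(z)+w\psi(z)$ is constant on the range of $p$. That range can contain any compact subinterval of $(0,\infty)$, so the expression is constant on $(0,\infty)$.

Both $\psi(z)$ and $z\psi'(z)$ vanish as $z\to\infty$, so the constant is zero. Thus $\psi$ is a multiple of $z^{-w}$, and $w>0$ because $\psi$ is strictly decreasing. Uniqueness of Laplace transforms determines $c$. ∎

**Corollary 2.** For the mixture (3) with $r=2$ and $m\ge3$,

$$
w_c\le\frac2{m-2}+\frac7{6d}.
$$

*Proof.* We have $p(y)/M\le e^{-|y-\Pi y|^2/2}$, and $|Y_1-\Pi Y_1|^2$ has the $\chi^2_m$ law. Jensen's inequality and the bound $(1-e^{-s})^{-1}\le1/s+1/2+s/12$ give

$$
w_c\le\mathbb E\,\frac a{1-e^{-a\chi_m^2/2}}\le\frac2{m-2}+\frac a2+\frac{a^2m}{24}.
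$$

Now use $a=2/d$ and $m\le d$. ∎

With $w=1$, a single Gaussian therefore condenses in every dimension $d\ge5$. For $d=100$ we get $w_c<0.0321$, and the atom at the mean has mass above $0.96$. For a mixture with $K\le d/2$ and a unique highest mode, a fraction $1-O(1/d)$ of the whole target is sent to that one point.

### 4.2 Analysis II: Every Batch Size

Theorem 1 fixes the dimension before increasing the batch size, whereas deep features usually have $d\gg\log n$. We now cover all regimes at once.

Throughout this subsection, $P$ is the mixture (3), $r=2$, and

$$
d\ge4,\qquad K\le d/2,\qquad \Lambda:=\max_{j,k}|u_j-u_k|\le e^d.\tag{4}
$$

Put $\delta=n^{-2/d}$. The letter $C$ denotes absolute constants.

The first lemma shows that projecting half of the target onto $U$ costs very little in the source-to-target direction.

**Lemma 2.** Let $Q$ be invariant under all isometries that fix $U$ pointwise. Put $Q'=\frac12(Q+\Pi_\#Q)$ and $\gamma=4\log2/(m-1)$. Then

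$$
A_n(Q')\le\min\big\{e^\gamma A_n(Q),\ A_n(Q)+\gamma m\big\}.
$$

*Proof.* Fix $y\notin U$ and put $\rho=|y-\Pi y|$. Condition $X\sim Q$ on $\Pi X$ and on $s=|X-\Pi X|$. Let

$$
t_0=|\Pi X-y|^2\ge\rho^2,\qquad G(t)=\Pr\big(|X-y|^2\le t\ \big|\ \Pi X,s\big).
$$

We claim that for either $t^+=e^\gamma t$ or $t^+=t+\gamma\rho^2$,

$$
\tfrac12G(t^+)+\tfrac12\mathbf 1\{t^+\ge t_0\}\ge G(t).\tag{5}
$$

This is immediate if $t^+\ge t_0$ or $G(t)=0$. In the remaining case $s>0$. Let $\Theta$ be uniform on the unit sphere of $\mathbb R^m$. For $\tau\in[t,t^+]$,

$$
G(\tau)=\Pr(\Theta_1\ge v),\qquad v=\frac{t_0+s^2-\tau}{2s\rho}\in\Big(\frac s{2\rho},\,1\Big).
$$

The density of $\Theta_1$ is $k_m(1-z^2)^{(m-3)/2}$ for a constant $k_m$. Inserting the factor $z/v\ge1$ in its tail integral gives

$$
G(\tau)\le\frac{k_m(1-v^2)^{(m-1)/2}}{(m-1)v},
\qquad\text{while}\qquad
G'(\tau)=\frac{k_m(1-v^2)^{(m-3)/2}}{2s\rho}.
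$$

We also have $s<2\rho v$ and

$$
\tau=(t_0-\rho^2)+(s-\rho v)^2+\rho^2(1-v^2)\ge\rho^2(1-v^2).
$$

Consequently,

$$
\frac{G(\tau)}{G'(\tau)}\le\frac{4\rho^2(1-v^2)}{m-1}\le\frac{4\min(\tau,\rho^2)}{m-1}.
$$

Integrating $(\log G)'$ over $[t,t^+]$ gives $G(t^+)\ge2G(t)$, which proves (5).

Averaging (5) over $\Pi X$ and $s$ gives $Q'(B(y,\sqrt{t^+}))\ge Q(B(y,\sqrt t))$. Let $T$ be the squared distance from $y$ to its nearest neighbor among $n$ samples of $Q$. The corresponding quantity under $Q'$ is then stochastically at most $e^\gamma T$, and also stochastically at most $T+\gamma\rho^2$. Take expectations and use $\int\rho^2dP=m$. ∎

The same projection produces a large gain in the target-to-source direction.

**Lemma 3.** For every $x$, $\;V_n(x)-V_n(\Pi x)\ge\delta\,|x-\Pi x|^2/26$.

*Proof.* Write $x=\Pi x+se$ with $s>0$ and $|e|=1$. Let $\widehat Y$ be the source sample nearest to $x$. It is almost surely unique, so $\partial_eV_n(x)=2\,\mathbb E[(x-\widehat Y)\cdot e]$.

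Condition on all component labels and all distances $|x-Y_j|$. Let $u$ be the center of the component of $\widehat Y$, and put $\rho=|x-\widehat Y|$ and $b=|x-u|$. The direction $\theta$ of $x-\widehat Y$ has density proportional to $e^{\rho\,\theta\cdot(x-u)}$ on the unit sphere. Its mean is

$$
\frac{I_{d/2}(\rho b)}{I_{d/2-1}(\rho b)}\cdot\frac{x-u}b,
$$

where $I$ denotes the modified Bessel function. The recurrence $I_{d/2-1}(z)=I_{d/2+1}(z)+(d/z)I_{d/2}(z)$ and the inequality $I_{d/2+1}\le I_{d/2}$ show that the ratio is at least $\rho b/(d+\rho b)$.

Let $Z_*$ be the largest distance of a source sample from its own center. Then $b\le\rho+Z_*$. Since $(x-u)\cdot e=s$,

$$
\partial_eV_n(x)\ge2s\,\mathbb E\,\frac{\rho^2}{d+\rho b}\ge2s\,\mathbb E\Big(\frac d{\rho^2}+1+\frac{Z_*}\rho\Big)^{-1}.
$$

We now bound $\rho$ and $Z_*$. Since $p\le(2\pi)^{-d/2}$ and $\omega\le(2\pi\mathrm e/d)^{d/2}$, a union bound gives

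$$
\Pr\big(\rho^2\le d\delta/(2\mathrm e)\big)\le2^{-d/2}\le\tfrac14 .
$$

The identity $\mathbb E\exp(\chi_d^2/4)=2^{d/2}$ gives

$$
\Pr\big(Z_*^2\ge4(d+\log n)\big)\le2^{d/2}\mathrm e^{-d}\le\tfrac14,
$$

and $4(d+\log n)\le6d/\delta$. With probability at least $1/2$, therefore, $d/\rho^2+1+Z_*/\rho\le13/\delta$. Hence $\partial_eV_n(x)\ge s\delta/13$, and we integrate in $s$. ∎

**Lemma 4.** If $n\ge e^{4d}$, then $A_n(P)\le Cd\delta$.

*Proof.* We have $A_n(P)=\int V_n\,dP$. Fix $y=u_j+z$ and let $F(t)=\Pr(|Y_1-y|^2\le t)$. For $t\le d$, symmetry and scaling of the Gaussian density give

$$
F(t)\ge\pi_je^{-|z|^2/2}\Pr(\chi_d^2\le t)\ge\tfrac12\pi_je^{-|z|^2/2}(t/d)^{d/2}.
$$

For $t\ge t_1:=2(d+|z|^2)$, Markov's inequality gives $F(t)\ge\pi_j/2$.

Put $\xi=\frac12n\pi_je^{-|z|^2/2}$, and split $\int_0^\infty(1-F)^n dt$ at $d$ and $t_1$. Using $e^{-\xi}\le\xi^{-2/d}$ and $\Gamma(1+2/d)\le1$, we obtain

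$$
V_n(y)\le(d+t_1)\,\xi^{-2/d}+e^{-n\pi_j/4}\,\mathbb E|Y_1-y|^2 .
$$

Average over $z\sim\mathcal N(0,I_d)$ and $j\sim\pi$. For $d\ge4$,

$$
\mathbb E\big[(d+t_1)e^{|z|^2/d}\big]\le Cd,\qquad
\sum_j\pi_j^{1-2/d}\le K^{2/d}\le C,\qquad
\sum_j\pi_je^{-n\pi_j/4}\le\frac{2K}n .
$$

Thus $A_n(P)\le Cd\delta+2K(\Lambda^2+2d)/n$. By (4), the last term is at most $2dn^{-1/2}\le2d\delta$. ∎

**Theorem 2.** Assume (3) and (4), and let $r=2$ and $w>0$. The following hold for every $n\ge1$.

1. If $L_n(Q)\le\inf L_n+\eta\,n^{-2/d}$ with $\eta\ge0$, then
$$
\int\operatorname{dist}(x,U)^2\,dQ\le C\,\frac{1+w+\eta}w,
\qquad\text{whereas}\qquad
\int\operatorname{dist}(y,U)^2\,dP=m>\frac d2 .
$$
In particular, for $w=1$ we have $\operatorname{TV}(P,Q)\ge1-C(1+\eta)/d$.
2. Every minimizer of $L_n$ is supported on
$$
\Big\{x:\operatorname{dist}(x,U)^2\le\max\big(1,\ 8\log(26\,n^{1+2/d}/w)\big)\Big\}.
$$

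*Proof.* For part 1, average $Q$ over the isometries that fix $U$ pointwise. These preserve $P$, so by convexity the loss does not increase. The quantity $D=\int\operatorname{dist}(x,U)^2dQ$ is unchanged. We may therefore assume that $Q$ is invariant.

Let $Q'$ be as in Lemma 2. Lemma 3 gives

$$
\inf L_n\le L_n(Q')\le L_n(Q)+A_n(Q')-A_n(Q)-\frac{w\delta D}{52},
$$

and hence

$$
\frac{w\delta D}{52}\le\eta\delta+A_n(Q')-A_n(Q).\tag{6}
$$

If $n<e^{4d}$, then $\delta>e^{-8}$. The additive bound in Lemma 2 gives $A_n(Q')-A_n(Q)\le\gamma m\le C\delta$.

If $n\ge e^{4d}$, then Lemma 4 and the identity $L_n(P)=(1+w)A_n(P)$ give

$$
A_n(Q)\le L_n(P)+\eta\delta\le C(1+w)d\delta+\eta\delta .
$$

Since $e^\gamma-1\le C/d$, the multiplicative bound in Lemma 2 gives $A_n(Q')-A_n(Q)\le C(1+w+\eta)\delta$.

In both cases (6) yields the bound on $D$. The set $\{\operatorname{dist}(\cdot,U)^2\ge m/2\}$ has $Q$-measure at most $2D/m$. By Chebyshev's inequality, its $P$-measure is at least $1-8/m$. This gives the total variation bound.

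For part 2, let $s=\operatorname{dist}(x,U)\ge1$ and $Z\sim\mathcal N(0,1)$. Then

$$
\mathbb E\big(|Y_1-\Pi x|^2-|Y_1-x|^2\big)_+=\mathbb E(2sZ-s^2)_+\le s^2e^{-s^2/8}.
$$

Let $E$ be the complement of the stated set, and project every target point in $E$ onto $U$. A minimum increases by at most the sum of the positive increases of its terms. Together with Lemma 3, this shows that the loss changes by at most

$$
\int_Es^2\big(ne^{-s^2/8}-w\delta/26\big)\,dQ .
$$

The integrand is strictly negative on $E$, so a minimizer has $Q(E)=0$. ∎

For $w=1$, the order of the variance bound is optimal. Indeed, the limit in Theorem 1 then has $f_\lambda\ge ap$, so it keeps variance at least $2m/d>1$ orthogonal to $U$.

Part 2 shows the limits of reweighting. With the consistent weight $w=2/d$, the optimum stays within squared distance $O(\log(nd))$ of $U$. It can match the source only when $n$ is exponential in $d$.

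## 5 The Proposed Correction

### 5.1 Why Attraction Is Not Enough

At a fixed batch size, no loss that only pulls the domains together can be exact in all dimensions.

**Proposition 1.** Fix $n$. Let $\ell$ be a continuous, nonconstant function of the $n^2$ distances $|X_i-Y_j|$ that is nondecreasing in each of them. Then, in some dimension, there is a source $P$ for which a point mass has smaller expected loss than $Q=P$.

*Proof.* Let $\ell[s]$ be the value of $\ell$ when all distances equal $s$. If $\ell[s]=\ell[\sqrt2s]$ for every $s>0$, monotonicity and continuity make $\ell$ constant. So we can choose $s$ with $\ell[s]<\ell[\sqrt2s]$.

Let $P$ be uniform on $se_1,\dots,se_N$, where the $e_i$ are the standard basis vectors. The point mass at the origin has loss $\ell[s]$. Under $Q=P$, all distances equal $\sqrt2s$ with probability at least $1-n^2/N$. The expected loss therefore tends to $\ell[\sqrt2s]$ as $N\to\infty$. ∎

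### 5.2 Reverse-Neighbor Pairs

We keep the source-to-target pairs and change the other direction. Let $\rho_j=\min_{l\ne j}|Y_j-Y_l|$ be the distance from $Y_j$ to its nearest neighbor within the source batch. We pair $X_i$ with $Y_j$ whenever $|X_i-Y_j|<\rho_j$, and push these pairs apart:

$$
L_n^\circ(Q)=\mathbb E\,\frac1n\sum_j\Big[\min_i|Y_j-X_i|^r+\sum_i\big(\rho_j^r-|Y_j-X_i|^r\big)_+\Big].\tag{7}
$$

When $Q=P$, exchangeability shows that the expected number of new pairs is at most $n$. We can write $L_n^\circ(Q)=A_n(Q)+\int H_n\,dQ$, where

$$
H_n(x)=n\,\mathbb E\big(\rho_1^r-|Y_1-x|^r\big)_+ .
$$

**Theorem 3.** Let $n\ge2$ and $r>0$, and let $P$ be any probability measure on $\mathbb R^N$ with a finite $r$-th moment.

1. $P$ is the unique minimizer of $L_n^\circ$.
2. If $W$ is $P$-integrable and $P$ minimizes $A_n(Q)+\int W\,dQ$, then $W-H_n$ is constant $P$-almost everywhere.

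*Proof.* Abbreviate $\alpha=P(B(y,t))$ and $\beta=Q(B(y,t))$. Given $Y_1=y$, the event $|y-X_1|\le t<\rho_1$ has probability $\beta(1-\alpha)^{n-1}$. Hence

$$
L_n^\circ(Q)=\iint_0^\infty\big[(1-\beta)^n+n\beta(1-\alpha)^{n-1}\big]\,d(t^r)\,dP(y).
$$

At $Q=P$ this is at most $(n+1)\,\mathbb E|Y_1-Y_2|^r$, which is finite. The bracket is strictly convex in $\beta\in[0,1]$, and its derivative vanishes at $\beta=\alpha$. So $P$ is a minimizer.

Any other minimizer satisfies $\beta=\alpha$ for almost every $(y,t)$. By right continuity, for $P$-almost every $y$ this holds for all $t>0$. The differentiation theorem shows that the absolutely continuous part of $Q$ with respect to $P$ is $P$ itself. Since $Q$ has mass one, $Q=P$.

For part 2, take $Q=(1+\varepsilon h)P$ with $h$ bounded and $\int h\,dP=0$. For small $|\varepsilon|$ we have $1-\beta\le2(1-\alpha)$, which justifies differentiating (2) under the integral. The derivative of $A_n$ at $\varepsilon=0$ is

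$$
-n\iint_0^\infty(1-\alpha)^{n-1}\Big(\int_{B(y,t)}h\,dP\Big)d(t^r)\,dP(y)=-\int hH_n\,dP .
$$

Minimality gives $\int h\,(W-H_n)\,dP=0$ for every such $h$, which proves the claim. ∎

The correction also explains the weight in Theorem 1. Let $R_1$ and $R_2$ be the distances from a source point to its first and second nearest neighbors in an independent source batch. Then

$$
\int V_n\,dP=\mathbb ER_1^r,\qquad \int H_n\,dP=\mathbb E[R_2^r-R_1^r].
$$

For a homogeneous Poisson process in dimension $d$, the second quantity is exactly $r/d$ times the first.

## 6 Conclusion

Two-way nearest-neighbor pairs cover both samples, but minimizing their cost does not in general align the two distributions. For a nonuniform source, the large-batch optimum is correct only at the weight $r/d$, and it condenses on the modes above an explicit threshold. For high-dimensional Gaussian mixtures, the equally weighted squared loss collapses at every batch size. Reverse-neighbor pairs remove the bias exactly.

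These results concern the expected pair cost with independent samples and an unrestricted target distribution. They do not describe the full CDTrans objective, which also involves filtering, classification and distillation. The training dynamics of restricted encoders and the empirical performance of (7) remain to be studied.
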